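\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{claim}{\sc Claim}
\newtheorem{definition}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newtheorem{ex}{\sc Example}
\newenvironment{proof}{\par\noindent{\sc Proof.}\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{remark}[1]{\begin{rem}[#1]\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newenvironment{example}[1]{\begin{ex}[#1]\rm}{\hspace*{\fill}$\Diamond$\end{ex}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{Minimum Description Length Learning, Posterior Sampling,
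and Estimability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine in what sense the hypothesis of minimum description length
is a random draw from the Bayesian posterior. Donoho found this behavior
in denoising, and it has been asserted on heuristic grounds for
compressed sensing. We establish it for ideal MDL in supervised learning
with an arbitrary finite hypothesis class, arbitrary noise, and any known
input distribution. A property of the selected hypothesis, such as its
label at a fresh input or its value at a random coordinate, has the
posterior law jointly with the truth if its averages can be estimated
from a small fraction of the sample. If they cannot be estimated from the
whole sample, then this fails for some simple prior and some nearly
shortest description. Labels always qualify. For them the discrepancy,
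averaged over sample sizes up to $N$, is at most $N^{-1/4}$ up to
logarithmic factors, and the number of hypotheses enters only through its
double logarithm. For labels we also remove the prior: for every
individual true hypothesis, and at most sample sizes, the truth and
successive MDL estimates pass all simple tests for being independent
draws from the universal posterior.

AMS Subject Classification: Primary 68Q30, 68Q32; Secondary 62B10, 62C10.

Keywords: MDL, Kolmogorov sampler, posterior distribution, Kolmogorov
complexity, supervised learning, minimax estimation
\end{abstract}

\section{Introduction}

The hypothesis that gives the shortest two-part description of the data
is a posterior mode, and one expects it to act as a best guess. When the
data leave much of the truth undetermined, this expectation is wrong.
D. Donoho \cite{Do02} discovered that the least complex signal compatible
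with a noisy observation behaves like a {\em random draw} from the
posterior, although the estimator is not told the prior and tosses no
coins. He named it the Kolmogorov sampler. D. Baron \cite{Ba11} proposed
estimation by complexity for signals observed through general systems and
channels. J. Zhu, Baron, and M. Duarte \cite{ZBD15} argued heuristically
that for random linear measurements it again samples from the posterior.
This raises the question whether posterior sampling is a general law of
learning by compression and, if so, which properties of the hypothesis
the law governs. We answer both parts for supervised learning.

{\bf Posterior sampling}
Suppose that at each input the posterior gives the true label probability
$0.7$ of being 1. A best guess outputs 1 everywhere and errs with
probability $0.3$. A posterior draw outputs 1 with probability $0.7$,
independently of the truth, and errs with probability $0.42$. To say that
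an estimate is a posterior draw is thus to specify the {\em joint} law of
estimate and truth, and this fixes the risk for all loss functions at
once. The statement cannot hold literally, because the estimate is a
function of the data. We prove it for an observer from whom a vanishing
fraction of the examples is hidden. The hidden examples take the place of
the coins, and each further small batch yields a new independent draw.

{\bf Ideal MDL}
The learner selects a hypothesis $w$ that minimizes
$K(w)-\log P_w(S)$. Here $K$ is prefix complexity
(Appendix~\ref{app.K}) and $P_w(S)$ is the probability of the sample $S$
under $w$. We allow the minimum to be missed by a few bits, so that the
results do not depend on the variant of complexity or on the breaking of
ties. The hypothesis class is any finite set containing the truth. We
assume no linearity, convexity, or closure property, and the number of
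parameters may far exceed the number of examples.

{\bf Estimability}
One may inspect a hypothesis by asking for its label at a random input,
for its prediction before noise is added, or for a randomly chosen
weight. We call such an inspection a {\em view}.
Theorem~\ref{theo.sample} shows that MDL samples a view from the
posterior, for every simple prior and at most sample sizes, if the
averages of the view can be estimated from a small part of the data.
Theorem~\ref{theo.converse} is a converse. The two conditions differ by
logarithmic factors in the sample size. Estimating an average is far
easier than learning the hypothesis. It is possible for labels in every
model, for noiseless predictions behind every invertible channel, and for
the coordinates of a finite-valued signal in compressed sensing.

{\bf Individual hypotheses}
A statement about an average over the prior may say nothing about the
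hypothesis at hand. In Section~\ref{sect.indiv} we fix an arbitrary true
hypothesis, however complex, and compare MDL with Bayes's rule under the
universal prior $2^{-K(w)}$. By Theorem~\ref{theo.indiv}, at most sample
sizes no simple test on labels can tell the truth and several MDL
estimates from independent draws from the universal posterior. Hence the
disagreement of two estimates measures the error of either. A vote among
the estimates is nearly as good as any predictor computed by a short
program from slightly fewer examples.

{\bf Two-part codes}
The proofs rest on two facts. The best two-part code is almost as short
as a Bayesian mixture code, so the data are typical for the selected
hypothesis. That hypothesis must therefore agree with the truth on every
statistic that is designed from the earlier examples and can be checked
on the last batch. On the other hand, one batch rarely adds much
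information about a view of the truth. So the estimate and the truth are
nearly independent given the earlier examples.

{\bf Comparison with Related Work}
Donoho's result was extended to discrete denoising of stationary sources
by Weissman and Ordentlich \cite{WO05} and by Song, \"Ozg\"ur, and
Weissman \cite{SOW25}. In these works each symbol is observed directly
through a channel, and the analysis uses rate-distortion theory. For
linear measurements there are guarantees of exact recovery, such as
\cite{JP14}; these concern the regime in which the posterior has
collapsed. The formal conjecture of \cite{ZBD15} bounds the squared error
for stationary sources at a fixed measurement rate. We do not treat that
statement. Our subject is the sampling property from which its authors
infer it.

Manoj and Srebro \cite{MS23} showed that, under independent label noise
around a short program, the shortest interpolating program has the error
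of a sampler from the label distribution. Nakkiran and Bansal \cite{NB20}
conjectured related calibration and agreement properties of interpolating
classifiers, and proved versions for the nearest neighbor rule. The
classical risk bounds for two-part codes \cite{BC91,Zh06} apply to
general models, but they are upper bounds and do not identify the law of
the estimate. In their usual form they also give the complexity term a
weight greater than one. Remark~\ref{rem.weight} shows that every weight
other than one can destroy the sampling property.

Several of our tools are known. Lemma~\ref{lem.code} adapts the counting
and covering arguments of algorithmic statistics \cite{GTV01,VV04,VV10}.
Bounding the probability that the selected hypothesis fails a test by
Kraft's inequality goes back to Barron and Cover \cite{BC91}. In
Claim~\ref{cl.typical} we use the relation between short two-part codes
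and tests of individual randomness developed by Vit\'anyi and Li
\cite{VL00}. Telescoping the information gain along a learning curve is
as in \cite{HKS94}. Turning a distinguishing test into a decrease of loss
is standard in the work on outcome indistinguishability and
multicalibration \cite{DKRRY21,BGHKN24}.

\section{Ideal MDL as a Sampler}\label{sect.sampler}

A {\em model} consists of finite sets $\cX$ of inputs, $\cY$ of labels,
and $\cH$ of hypotheses, a distribution $D$ on $\cX$, and a conditional
distribution $p_w(y|x)$ for each $w\in\cH$. All these probabilities are
rational. Under $w$ an example $z=(x,y)$ has probability
$P_w(z)=D(x)p_w(y|x)$, and a sample $S$ of independent examples has the
product probability $P_w(S)$. We write $S_t$ for the first $t$ examples.

Samples have length at most $N$. Let $d$ be an integer such that $|\cH|$
and $|\cX\times\cY|$ are at most $2^d$, and every nonzero $P_w(z)$ is at
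least $2^{-d}$. We assume $N,d,|\cY|\ge2$ and set
\[ \Lambda=\log (Nd\,|\cY|). \]
Logarithms are binary unless written $\ln$. The model and the numbers
$N,d$ are given for free in all complexities. Except in the examples and
remarks, the constants in $O(\cdot)$ depend only on the reference
machine.

\begin{definition}\rm
Let $a\ge0$. An {\em $a$-MDL rule} is a map $\hat w$ from samples to
hypotheses such that
\[ K(\hat w(S))-\log P_{\hat w(S)}(S)\ \le\
   \min_{w\in\cH}\{K(w)-\log P_w(S)\}+a . \]
A prior $\Pi$ on $\cH$ is {\em $a$-simple} if $\Pi(w)\le2^{a-K(w)}$ for
all $w$.
\end{definition}

The exact minimizer is an $a$-MDL rule for every $a$. If the model, $N$,
and $d$ are generated by a program of length $O(\Lambda)$, then the
minimizer for unconditional complexity, prefix or plain, is an
$O(\Lambda)$-MDL rule. A rational prior is $(K(\Pi)+O(1))$-simple by the
coding theorem.

\subsection{Two-Part Codes and Mixtures}

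Define the mixtures
\[ M(S)=\sum_{w\in\cH}2^{-K(w)}P_w(S),\qquad
   P_\Pi(S)=\sum_{w\in\cH}\Pi(w)P_w(S). \]
For $\cG\subseteq\cH$ let $M_\cG(S)$ be the first sum restricted to
$w\in\cG$. We only consider samples with $M(S)>0$.

\begin{lemma}\label{lem.code}
{\rm (i)} If $M_\cG(S)>0$, then some $w\in\cG$ satisfies
\[ K(w)-\log P_w(S)\le-\log M_\cG(S)+K(\cG)+O(\Lambda). \]

{\rm (ii)} Every $a$-MDL rule satisfies $K(\hat w(S)|S)=O(a+\Lambda)$.

{\rm (iii)} Always $K(S)\le-\log M(S)+O(\Lambda)$. Conversely, if $S_t$
is drawn from $P_\theta$ for any $\theta\in\cH$, then
$\E[-\log M(S_t)-K(S_t)]\le O(\Lambda)$.
\end{lemma}

\begin{proof}
Let
\[ B_{ij}(S)=\{w\in\cG: K(w)\le i,\ P_w(S)\ge2^{-j}\}. \]
Each $w\in\cG$ with $P_w(S)>0$ lies in the set with $i=K(w)\le d+O(1)$
and $j=\lceil-\log P_w(S)\rceil\le Nd$, and contributes at most
$2^{1-i-j}$ to $M_\cG(S)$. There are $2^{O(\Lambda)}$ such pairs $(i,j)$.
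Hence
\begin{equation}\label{eq.count}
 2^{-O(\Lambda)}M_\cG(S)\ \le\ \max_{i,j}\,|B_{ij}(S)|\,2^{-i-j}
 \ \le\ M_\cG(S).
\end{equation}

(i) Take $i,j$ attaining the maximum. Given $\cG$ and $i$, enumerate
$\{w\in\cG:K(w)\le i\}$ without repetitions. The list has at most $2^i$
entries. Cut it into at most $i+1$ consecutive blocks whose lengths are
the powers of two in the binary expansion of its length, in decreasing
order. A block of length $2^u$ is preceded by a multiple of $2^u$
entries. It can therefore be computed from $\cG,i,u$ and $i-u$ further
bits.

Some block $C$, of length $2^u$ say, contains at least $2^v$ members of
$B_{ij}(S)$, where $v\ge0$ is an integer with
$2^v\ge|B_{ij}(S)|/(2i+2)$. Say that $w$ {\em covers} a sample $S'$ if
$P_w(S')\ge2^{-j}$. Call $S'$ {\em rich} if it has the length of $S$ and
is covered by at least $2^v$ members of $C$. Thus $S$ is rich.

Draw $2^{u-v}Nd$ members of $C$ independently and uniformly. A given rich
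sample is covered by none of them with probability at most $e^{-Nd}$, and
there are at most $2^{Nd}$ rich samples. So some tuple of this length
covers all rich samples. The first such tuple can be computed from
$C,j,v$ and the length of $S$. Its member $w$ that covers $S$ has
\[ K(w)\le K(\cG)+(i-u)+(u-v)+O(\Lambda),\qquad -\log P_w(S)\le j . \]
Now use the left inequality of (\ref{eq.count}).

From here on let $\cG=\cH$, so that $K(\cG)=O(1)$.

(ii) Let $l$ be the least integer exceeding the minimal two-part length
plus $a$. The set $\{w:K(w)-\log P_w(S)<l\}$ contains $\hat w(S)$ and can
be enumerated from $S$ and $l$. It has at most $2^lM(S)$ members, and
this is at most $2^{a+O(\Lambda)}$ by (i). Since $l\le a+O(Nd)$, the
claim follows.

(iii) The first inequality is the coding theorem for $M$ on the samples
of a given length. For the second, let $i=K(\theta)$ and
$j=\lceil-\log P_\theta(S)\rceil$. Describe $\theta$ by its index in the
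enumeration of $B_{ij}(S)$. By the right inequality of (\ref{eq.count}),
\[ K(\theta|S)\le K(\theta)-\log P_\theta(S)+\log M(S)+O(\Lambda). \]
Symmetry of information gives
$K(S)+K(\theta|S)\ge K(\theta)+K(S|\theta,K(\theta))-O(1)$. Together,
\[ -\log M(S)-K(S)\le
   \bigl[-\log P_\theta(S)-K(S|\theta,K(\theta))\bigr]+O(\Lambda). \]
The term in brackets has expectation at most $0$ by (\ref{eq.kraft}).
\end{proof}

By part (i) we can fix an integer $\Delta=2a+O(\Lambda)$, with
$\Delta\ge\Lambda$, such that every $a$-simple prior and every $a$-MDL
rule satisfy
\begin{equation}\label{eq.basic}
 P_\Pi(S)\ \le\ 2^{\Delta}\,2^{-K(\hat w(S))}P_{\hat w(S)}(S)
 \qquad\mbox{for all }S.
\end{equation}

\subsection{The Sampling Theorem}

\begin{definition}\rm
A {\em view} consists of a random query $U$ with finitely many values, a
finite set $\cA$ of answers, and for each $w\in\cH$ a distribution
$g_w(\cdot|u)$ of the answer to query $u$. For a function $\psi(u,\alpha)$
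with values in $[0,1]$, the corresponding {\em average} of the view is
\[ F_\psi(w)=\E\sum_{\alpha\in\cA}g_w(\alpha|U)\,\psi(U,\alpha). \]
The {\em estimation risk} of the view from $k$ examples is
\[ R(k)=\sup_\psi\ \min_T\ \max_{w\in\cH}\
   \E_w\bigl(T(S_k)-F_\psi(w)\bigr)^2 . \]
Here $T$ ranges over all maps from samples to $[0,1]$, and $\E_w$ is the
expectation under $P_w$.
\end{definition}

The estimator $T$ may depend on $\psi$. Thus $R(k)$ measures the
difficulty of estimating one number that is chosen in advance.

Fix a batch size $b\ge1$ and a number $r\ge1$ of estimates. For
$rb\le n\le N$ put
\begin{equation}\label{eq.times}
 s=n-rb,\qquad t_j=s+jb\quad(0\le j\le r),\qquad
 w_j=\hat w(S_{t_j})\quad(1\le j\le r).
\end{equation}
In particular $w_r=\hat w(S_n)$.

Draw $\theta$ from $\Pi$, draw the examples from $P_\theta$, and draw $U$
independently. Given these, draw $\theta_1,\ldots,\theta_r$ independently
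from the posterior $\Pi(\cdot|S_n)$. Put the same query $U$ to all these
hypotheses and let them answer independently. Let $V_0$ be the answer of
$\theta$, let $V_j$ be that of $w_j$, and let $V_j'$ be that of
$\theta_j$. We define $\rho_n$ as the total variation distance between
the laws of
\[ (S_s,U,V_0,V_1,\ldots,V_r)\qquad\mbox{and}\qquad
   (S_s,U,V_0,V_1',\ldots,V_r'). \]
Finally, let $h_t$ be the conditional Shannon entropy of $V_0$ given $U$
and $S_t$. This is the Bayesian learning curve of the view.

\begin{theorem}[Sampling Theorem]\label{theo.sample}
Let $b\ge2\Delta$ and $k=\lfloor b/(2\Delta)\rfloor$. For every model,
view, $a$-simple prior, and $a$-MDL rule,
\begin{equation}\label{eq.each}
 \rho_n\ \le\ r\Bigl(8\sqrt{R(k)}+\frac2N\Bigr)
        +2(r+1)\sqrt{h_{n-rb}-h_n}\,.
\end{equation}
Consequently,
\begin{equation}\label{eq.most}
 \frac1N\sum_{n=rb}^{N}\rho_n\ \le\
 r\Bigl(8\sqrt{R(k)}+\frac2N\Bigr)
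 +2(r+1)\sqrt{\frac{rb\log|\cA|}{N}}\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $G_t(\cdot|u)=\E[g_\theta(\cdot|u)\,|\,S_t]$ be the posterior law of
the true answer. Distances between such conditional laws are evaluated at
the random query $U$.

\begin{claim}\label{cl.marginal}
Let $t+b\le N$, let $w=\hat w(S_{t+b})$, and put
$\nu(\cdot|u)=\E[g_w(\cdot|u)\,|\,S_t]$. Then
$\E\,\TV(\nu,G_t)\le8\sqrt{R(k)}+2/N$.
\end{claim}

\begin{proof}
For each $S_t$ let $\psi$ be the indicator of the set
$\{(u,\alpha):\nu(\alpha|u)>G_t(\alpha|u)\}$. (If $P_\Pi(S_t)=0$, take
$\psi=0$.) Since $\psi$ is a function of $S_t$,
\[ \E\,\TV(\nu,G_t)=\E[F_\psi(w)-F_\psi(\theta)]. \]
Form $2\Delta$ disjoint groups of size $k$ from the next $b$ examples,
and apply a minimax estimator of $F_\psi$ to each group. Say that a
hypothesis $v$ is {\em rejected} if at least $\Delta$ of the estimates
differ from $F_\psi(v)$ by more than $4\sqrt{R(k)}$.

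Under $P_v$, and given $S_t$, the estimates are independent. By Markov's
inequality each is that far off with probability at most $1/16$.
Therefore
\[ P_v(v\mbox{ is rejected})\le\binom{2\Delta}{\Delta}16^{-\Delta}
   \le2^{-2\Delta}. \]
This bounds the probability that $\theta$ is rejected. For the selected
hypothesis, (\ref{eq.basic}) and Kraft's inequality give
\[ P_\Pi(w\mbox{ is rejected})\le
   2^{\Delta}\sum_v2^{-K(v)}P_v(v\mbox{ is rejected})\le2^{-\Delta}. \]
If neither is rejected, then some estimate is within $4\sqrt{R(k)}$ of
both $F_\psi(w)$ and $F_\psi(\theta)$. The claim follows because
$0\le F_\psi\le1$ and $2^{-\Delta}\le1/N$.
\end{proof}

Put $\gamma=h_s-h_n$. For $s\le t\le n$ we have
$\E\,\KL(G_t\|G_s)=h_s-h_t\le\gamma$. By the inequalities of Pinsker and
Jensen,
\begin{equation}\label{eq.drift}
 \E\,\TV(G_t,G_s)\le\sqrt\gamma .
\end{equation}
For $0\le j\le r$ let $Q_j$ be the law obtained from that of
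$(S_s,U,V_0,\ldots,V_r)$ by replacing $V_{j+1},\ldots,V_r$ and $V_0$ with
independent draws from $G_s(\cdot|U)$. We make three comparisons.

First, compare $Q_j$ with $Q_{j-1}$. Condition on $S_{t_{j-1}}$, $U$, and
$V_1,\ldots,V_{j-1}$. The hypotheses $w_1,\ldots,w_{j-1}$ are functions
of $S_{t_{j-1}}$, so their answers carry no further information about
$w_j$. The $j$th answer therefore has law $\nu$ under $Q_j$, with
$t=t_{j-1}$ in Claim~\ref{cl.marginal}, and law $G_s$ under $Q_{j-1}$.
The remaining answers are generated in the same way under both. By the
claim and (\ref{eq.drift}),
\[ \TV(Q_j,Q_{j-1})\le8\sqrt{R(k)}+2/N+\sqrt\gamma . \]

Second, given $S_n$, $U$, and $V_1,\ldots,V_r$, the answer $V_0$ has law
$G_n$. Hence $Q_r$ is within $\sqrt\gamma$ of the law of
$(S_s,U,V_0,\ldots,V_r)$.

Third, given $S_n$ and $U$, the answers $V_0,V_1',\ldots,V_r'$ are
independent with law $G_n$. Hence $Q_0$ is within $(r+1)\sqrt\gamma$ of
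the law of $(S_s,U,V_0,V_1',\ldots,V_r')$.

Adding these distances proves (\ref{eq.each}). In the sum
$\sum_n(h_{n-rb}-h_n)$ each difference $h_t-h_{t+1}\ge0$ is counted at
most $rb$ times, and $h_0\le\log|\cA|$. So the sum is at most
$rb\log|\cA|$, and (\ref{eq.most}) follows by the Cauchy--Schwarz
inequality.
\end{proof}

The proof uses $K$ only through Kraft's inequality and (\ref{eq.basic}).
It applies to every two-part code, computable or not, that satisfies
(\ref{eq.basic}) for the prior in question.

\begin{corollary}[Labels]\label{cor.labels}
Let the query be a fresh input drawn from $D$, and let the answer of $w$
be a label drawn from $p_w$. Suppose $N\ge4\Delta\log|\cY|$ and take
$b=\lceil(N\Delta/\log|\cY|)^{1/2}\rceil$. Then in every model
\[ \frac1N\sum_{n=rb}^N\rho_n=
   O\left(r^{3/2}\Bigl(\frac{\Delta\log|\cY|}{N}\Bigr)^{1/4}\right). \]
\end{corollary}

\begin{proof}
The sample mean of $\psi$ is an unbiased estimator of $F_\psi$, so
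$R(k)\le1/(4k)$. Also $b\ge2\Delta$ and $k\ge b/(4\Delta)$. Substitute in
(\ref{eq.most}).
\end{proof}

\subsection{Necessity of Estimability}

In the next theorem the probabilities defining the view are rational and
are included in the description of the model.

\begin{theorem}\label{theo.converse}
For every model and view there are $a=O(\Lambda)$, an $a$-simple prior,
and an $a$-MDL rule such that, for all $r,b$ and all $n$ with
$rb\le n\le N$,
\[ \rho_n\ \ge\ R(N)-5/N . \]
\end{theorem}

\begin{proof}
We may assume $R(N)>0$. By the minimax theorem, $R(N)$ is the supremum
over $\psi$ and $\Pi$ of the Bayes risk
$\E\,\mathrm{Var}(F_\psi(\theta)|S_N)$. This risk is continuous in
$(\psi,\Pi)$ and is computable exactly at rational arguments. Choose an
integer $i$ with $R(N)-1/N\le i/N<R(N)$. Let $(\psi,\Pi)$ be the first
rational pair whose Bayes risk exceeds $i/N$, and write $F=F_\psi$. Then
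$K(\psi,\Pi)=O(\Lambda)$, so $\Pi$ is $O(\Lambda)$-simple. Since fewer
examples cannot lower the Bayes risk,
\begin{equation}\label{eq.var}
 \E\,\mathrm{Var}(F(\theta)|S_n)\ge R(N)-1/N\qquad(n\le N).
\end{equation}

Given $S$ with $P_\Pi(S)>0$, let $z=z(S)$ be the largest multiple of
$1/N$ such that $\cG=\{w:F(w)\ge z\}$ has posterior probability at least
$1/N$. Then $K(\cG)=O(\Lambda)$ and
$M_\cG(S)\ge2^{-O(\Lambda)}P_\Pi(S)$.

Call $S$ {\em ordinary} if $M(S)\le NP_\Pi(S)$. By Markov's inequality,
$S_n$ is ordinary with probability at least $1-1/N$. For ordinary $S$,
Lemma~\ref{lem.code}(i) gives a member of $\cG$ of two-part length at
most $-\log M(S)+O(\Lambda)$. Let $\hat w(S)$ be that member. For all
other $S$ let $\hat w(S)$ be an exact minimizer. No two-part length is
below $-\log M(S)$, so this is an $O(\Lambda)$-MDL rule. It satisfies
\[ \E F(\hat w(S_n))\ge\E z(S_n)-1/N . \]

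Let $\mu$ be the posterior mean of $F(\theta)$ given $S$. The event
$F(\theta)\ge z+1/N$ has posterior probability less than $1/N$. Hence
$\mu\le z+2/N$, and the posterior mean of $F(\theta)^2$ is at most
$(z+1/N)\mu+1/N$. Since $0\le\mu\le1$,
\[ \mathrm{Var}(F(\theta)|S)\le\mu(z+2/N-\mu)+1/N\le z-\mu+3/N . \]
With (\ref{eq.var}) this yields
$\E F(\hat w(S_n))-\E F(\theta)\ge R(N)-5/N$. The posterior draw
$\theta_r$ has marginal law $\Pi$. So the left side equals
$\E\psi(U,V_r)-\E\psi(U,V_r')$, which is at most $\rho_n$.
\end{proof}

The two theorems give a dichotomy. Consider a sequence of models and
views with $N\to\infty$, with $r$ fixed, and with $a$ a sufficiently
large multiple of $\Lambda$.
\begin{itemize}
\item
If $R(k)\to0$ for some $k\ge1$ with $k\Lambda\log|\cA|=o(N)$, then
$\rho_n\to0$ at all but $o(N)$ sample sizes, for all $a$-simple priors
and all $a$-MDL rules. It suffices to take $b=2\Delta k$.
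\item
If $R(N)$ stays bounded away from $0$, then so does $\rho_n$ at all
sample sizes, for some $a$-simple prior and some $a$-MDL rule.
\end{itemize}

The following remarks show that three other features of
Theorem~\ref{theo.sample} are needed. In them $\cY=\{0,1\}$, $D$ is
uniform, and the view is the label. A {\em table} is a deterministic
hypothesis $\cX\to\{0,1\}$, and a {\em coin} is a hypothesis that ignores
the input. We omit the code length of the inputs, which is the same for
all hypotheses.

\begin{remark}{Hidden Examples}
We cannot replace $S_s$ by $S_n$ in the definition of $\rho_n$. Let the
prior be uniform on all tables, with $|\cX|=N^3$. Then $V_r$ is a
function of $S_n$ and $U$. The answer $V_r'$ agrees with that function
with probability $\frac12+o(1)$.
\end{remark}

\begin{remark}{Exceptional Sample Sizes}
The term $h_{n-rb}-h_n$ cannot be dropped. Let $\cH$ consist of the $2^m$
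parity functions on $\{0,1\}^m$ and the fair coin. Let the prior be
uniform on the parities, and take $N=2m$ and $n=m+\lceil\log m\rceil$.
With probability at least $1-2/m$, the only parity consistent with $S_n$
is $\theta$, and $K(\theta)\ge m-\log m$. A posterior draw then equals
$\theta$. The coin has two-part length $n+O(1)$, so an $O(\Lambda)$-MDL
rule may select it. Its label is wrong half of the time.
\end{remark}

\begin{remark}{The Weight of the Complexity Term}\label{rem.weight}
Suppose we minimize $\lambda K(w)-\log P_w(S)$ for a positive constant
$\lambda\ne1$. Choose a rational $\eta\ne\frac12$ so close to $\frac12$
that $\beta=-\frac12\log(\eta(1-\eta))$ is less than
$\max\{\lambda,1/\lambda\}$. Let $|\cX|$ be of order $N^3$ with
$\eta|\cX|$ an integer, and let $\sqrt N\le n\le N$. The statements below
hold with probability tending to one. In both cases the inputs are
distinct and the observed labels are fair coin flips.

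For $\lambda>1$, let $\cH$ consist of all tables and the coin of bias
$\eta$, with the uniform prior on the tables. By counting, every
consistent table has complexity at least $n-\sqrt n$. The coin costs
$\beta n+o(n)$, so it is selected.

For $\lambda<1$, let $\cH$ consist of the fair coin, which is the truth,
and the set $\cG$ of tables with a fraction $\eta$ of ones. A fraction
$2^{-\beta n+o(n)}$ of $\cG$ is consistent with the sample. By
Lemma~\ref{lem.code}(i), some consistent table has complexity at most
$\beta n+o(n)$. The coin costs at least $n$, so a table is selected.

In both cases the selected hypothesis gives the label 1 with probability
$\eta$, and a posterior draw gives it with probability $\frac12$.
\end{remark}

\subsection{Applications}

\begin{example}{Neural Networks}
Let $\cH$ be the set of weight settings of a classifier network with $m$
weights of $m$ bits each. Let the inputs be uniform binary strings of
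length at most $m$, and let the prior be uniform. Then
$\Delta=O(\log Nm)$ for a bounded number of classes. So
Corollary~\ref{cor.labels} applies as long as $\log m=o(N)$, whatever the
architecture. With noiseless labels it says that, at most sample sizes,
the consistent network of least complexity behaves like a uniformly
random consistent network. The two have the same expected confusion
matrix against the truth, up to $o(1)$. This remains true on every region
of the input space that is chosen from $S_s$.
\end{example}

\begin{example}{Signals Behind a Channel}
Let $p_w(y|x)=W(y|f_w(x))$. Here $f_w:\cX\to\cA$ is an arbitrary system,
and $W$ is a fixed channel with linearly independent rows. For every
$\psi$ there is a $\psi'$ with
\[ \sum_yW(y|\alpha)\,\psi'(x,y)=\psi(x,\alpha) \]
and $|\psi'|\le c$, where $c$ depends only on $W$. The sample mean of
$\psi'$ shows that the view $f_w(X)$ has $R(k)\le c^2/k$. Thus the
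noiseless outputs of the truth and of the MDL estimate have, at most
sample sizes, the joint law of two independent posterior draws.

Linear independence cannot simply be omitted. Let $\cH$ consist of all
tables and the fair coin, with $|\cX|=N^3$, and let the view be the
number $p_w(1|X)\in\{0,\frac12,1\}$. The coin and a random table generate
the same data until an input repeats. So $R(N)\ge\frac14-o(1)$, and
Theorem~\ref{theo.converse} applies. Here MDL reproduces the law of the
labels, but it may mistake noise for signal or signal for noise.
\end{example}

\begin{example}{Coordinates in Compressed Sensing}
Let $\cH=\cA^m$, where $\cA\subset[-1,1]$ is a fixed set of $J+1\ge2$
rationals. The input $X$ is uniform on $\{-1,1\}^m$ and the label is
$Y=\langle w,X\rangle+\xi$. The noise $\xi$ is independent of $X$, with
mean zero and variance $O(m)$. It takes polynomially many values, each
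with probability at least $2^{-m^{O(1)}}$. Let $N$ be proportional to
$m$, so that $\Lambda=O(\log m)$. Every Markov prior of bounded order is
$O(\log m)$-simple, even if its parameters are not computable: describe
$w$ by its first symbols, its transition counts, and its index among the
strings that share them.

The view is the coordinate $w(U)$ at a uniformly random position $U$. We
bound its estimation risk by the method of moments; compare
\cite{FSWW26}, where moments are used to estimate the prior. By
interpolation, $\psi(i,\alpha)=\sum_{e=0}^Jc_{ie}\alpha^e$ on $\cA$, with
$c_{ie}=O(1)$. Split $k\ge J$ examples into $J$ groups of size
$k_0=\lfloor k/J\rfloor$. Let $T_{ie}$ be the product, over the first $e$
groups, of the group means of $YX_i$. We have $\E_wYX_i=w(i)$ and
$\E_wY^2=O(m)$, and $\E_wY^2X_iX_l=2w(i)w(l)$ for $i\ne l$. Therefore
\begin{gather*}
 \E_wT_{ie}=w(i)^e,\qquad \E_wT_{ie}^2\le(1+O(m/k_0))^e,\\
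 \E_wT_{ie}T_{le}=(w(i)w(l))^e(1+1/k_0)^e\qquad(i\ne l).
\end{gather*}
So $m^{-1}\sum_{i,e}c_{ie}T_{ie}$ is an unbiased estimator of
$F_\psi(w)$. Bounding its variance, and clipping it to $[0,1]$, we obtain
\[ R(k)=O\left(\frac1k+\frac{(1+m/k)^J}{m}\right). \]
Take $a=O(\log m)$, $r=1$, and $b=\lceil m^{1-1/(2J)}\rceil$. Then the
right side of (\ref{eq.most}) tends to $0$.

Thus, for all but $o(m)$ numbers of measurements, a random coordinate of
the MDL estimate has the same joint law with the true coordinate as that
of a posterior draw, up to $o(1)$. The estimate uses each level of $\cA$
with the expected frequency that the unknown source does. It also has the
false-positive and false-negative rates of a posterior draw.
\end{example}

\section{Sampling Without a Prior}\label{sect.indiv}

We now fix an arbitrary $\theta\in\cH$, and all expectations are under
$P_\theta$. The {\em universal posterior} after $t$ examples gives $w$
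the probability $2^{-K(w)}P_w(S_t)/M(S_t)$. Let $M_t(y|x)$ be the mean of
$p_w(y|x)$ under this posterior. Theorem~\ref{theo.sample} is of no use
here, because the point mass at $\theta$ is only $K(\theta)$-simple and
$K(\theta)$ may far exceed $N$.

\begin{definition}\rm
A {\em test} is a function $\phi:\cX\times\cY^{r+1}\to[0,1]$ with
rational values. Its value on conditional distributions $q_0,\ldots,q_r$
is
\[ \phi(q_0,\ldots,q_r)=\sum_{x,y_0,\ldots,y_r}
   D(x)\,\phi(x,y_0,\ldots,y_r)\prod_{j=0}^rq_j(y_j|x). \]
With the notation (\ref{eq.times}), the {\em discrepancy} at sample size
$n$ is
\[ e_n=\max_{\phi:\ K(\phi|S_s)\le a}
   \bigl|\phi(p_\theta,p_{w_1},\ldots,p_{w_r})
         -\phi(M_n,\ldots,M_n)\bigr| , \]
where the maximum of the empty set is $0$.
\end{definition}

The second term is the mean value of the test on $r+1$ independent draws
from the universal posterior. A test may run any short learning algorithm
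on $S_s$, with no time limit, and use the result.

\begin{theorem}\label{theo.indiv}
Let $(r+1)b\le N$. For every model, every $\theta\in\cH$, and every
$a$-MDL rule,
\[ \frac1N\sum_{n=rb}^{N-b}\E\,e_n^2=
   O\left(r^3\Bigl(\frac{a+\Lambda}{b}+\frac{b\log|\cY|}{N}\Bigr)\right). \]
\end{theorem}

\begin{proof}
Let $\Gamma=\lceil cr(a+\Lambda)\rceil$, where $c$ is a sufficiently
large constant. We identify a conditional distribution $q$ with the
distribution $D(x)q(y|x)$ on examples. For distributions $P,Q$ on
examples put
\[ \dist_t(P,Q)=\max_\psi|\psi(P)-\psi(Q)| , \]
where $\psi(P)$ is the mean of $\psi$ under $P$. The maximum is over the
rational functions $\psi:\cX\times\cY\to[0,1]$ with
$K(\psi|S_t)\le\Gamma$. There are at most $2^\Gamma$ of these, and the
zero function is among them.

\begin{claim}\label{cl.typical}
If $t+b\le N$ and $w=\hat w(S_{t+b})$, then
$\E\,\dist_t(p_w,p_\theta)^2=O(\Gamma/b)$.
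\end{claim}

\begin{proof}
For $v\in\cH$ and a sample $S$ of length $t+b$, let $\delta(v,S)$ be the
$\dist_t$-distance from $P_v$ to the empirical distribution of the last
$b$ examples. Condition on $S_t$ and sum (\ref{eq.square}) over the
functions $\psi$. This gives
\[ \E_v\exp(b\,\delta(v,S)^2)\le3\cdot2^\Gamma . \]
For $v=\theta$, Jensen's inequality yields
$\E\,\delta(\theta,S)^2=O(\Gamma/b)$.

For the selected hypothesis consider
\[ T(S)=\frac1{3\cdot2^\Gamma}\sum_v2^{-K(v)}P_v(S)
        \exp(b\,\delta(v,S)^2). \]
Its sum over $S$ is at most $1$. It is lower semicomputable given
$t,b,\Gamma$, since the functions $\psi$ can be enumerated from $S_t$.
By the coding theorem, $K(S)\le-\log T(S)+O(\Gamma)$. Keep only the term
$v=w$ and apply Lemma~\ref{lem.code}(i):
\begin{align*}
 b\,\delta(w,S)^2&\le K(w)-\log P_w(S)-K(S)+O(\Gamma)\\
                 &\le-\log M(S)-K(S)+O(\Gamma).
\end{align*}
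By Lemma~\ref{lem.code}(iii) the expectation is $O(\Gamma)$. The triangle
inequality finishes the proof.
\end{proof}

The predictor $M_t$ is not computable, but a few bits of advice yield a
good approximation.

\begin{claim}\label{cl.approx}
There is a positive rational conditional distribution $\widehat M_t$ with
$K(\widehat M_t|S_t)=O(\Lambda)$ and $\widehat M_t\ge M_t/(1+1/N)$. In
particular, $\TV(\widehat M_t,M_t)\le1/N$ at every input.
\end{claim}

\begin{proof}
Let $\eta=1/(N|\cY|)$. Since $2^{-O(Nd)}\le M(S_t)\le1$, there is a
floating-point number $\mu$ of $O(\Lambda)$ bits with
$(1-\eta)M(S_t)<\mu<M(S_t)$. Approximate the weights $2^{-K(w)}$ from
below by rationals until the resulting mixture gives $S_t$ probability
more than $\mu$. Let $q$ be the predictor of that mixture. The missing
weights have posterior probability less than $\eta$, so $M_t\le q+\eta$.
Take $\widehat M_t=(q+\eta)/(1+1/N)$.
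\end{proof}

Define the cumulative and the instantaneous excess loss of the mixture,
and the mean of the latter over a batch:
\[ \kappa_t=\E\log\frac{P_\theta(S_t)}{M(S_t)},\qquad
   \ell_t=\kappa_{t+1}-\kappa_t=\E\,\KL(p_\theta\|M_t),\qquad
   \bar\ell_n=\frac{\kappa_{n+b}-\kappa_n}{b}. \]
The sequence $\kappa_t$ is nonnegative and nondecreasing. By
Lemma~\ref{lem.code}(iii),
\begin{equation}\label{eq.kappa}
 \bigl|\kappa_t-\E[K(S_t)+\log P_\theta(S_t)]\bigr|=O(\Lambda).
\end{equation}
Coding the inputs by $D$ and the labels uniformly, we obtain
\begin{equation}\label{eq.kappabound}
 \kappa_t\le t\log|\cY|+O(\Lambda).
\end{equation}

\begin{claim}\label{cl.optimal}
If $t\le n\le N-b$, then
$2\,\E\,\dist_n(p_\theta,\widehat M_t)^2\le\ell_t-\bar\ell_n+O(\Gamma/b)$.
\end{claim}

\begin{proof}
Given $S_n$, choose $\psi$ attaining the distance. Let
$\delta=\psi(p_\theta)-\psi(\widehat M_t)$, and let $\beta$ be $\delta$
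rounded to a multiple of $1/N$. For each $x$ let $q(y|x)$ be proportional
to $\widehat M_t(y|x)\exp(4\beta\psi(x,y))$. Apply Hoeffding's lemma to
the normalizing factors. Then the mean of $\ln(q/\widehat M_t)$ under
$P_\theta$ is at least $4\beta\delta-2\beta^2\ge2\delta^2-2/N^2$. With
Claim~\ref{cl.approx} this gives
\[ \E\,\KL(p_\theta\|q)\le\ell_t-2\,\E\delta^2+O(1/N). \]

The choice of $q$ depends on $\theta$. Nevertheless $q$ is computed from
$S_n$ by a program of length $O(\Gamma)$, which specifies $t$,
$\widehat M_t$, $\psi$, and $\beta$. Use it to code the next $b$
examples:
\[ K(S_{n+b})\le K(S_n)
   -\sum_{i=n+1}^{n+b}\log\bigl(D(X_i)\,q(Y_i|X_i)\bigr)+O(\Gamma). \]
These examples are independent of $q$. Taking expectations and using
(\ref{eq.kappa}), we find
$\bar\ell_n\le\E\,\KL(p_\theta\|q)+O(\Gamma/b)$.
\end{proof}

Now let $K(\phi|S_s)\le a$. We change the arguments of
$\phi(p_\theta,p_{w_1},\ldots,p_{w_r})$ one at a time, in the following
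order.
\begin{enumerate}
\item Replace $p_\theta$ by $\widehat M_s$.
\item For $j=r,\ldots,1$, replace $p_{w_j}$ first by $p_\theta$ and then
by $\widehat M_s$.
\item In each of the $r+1$ places in turn, replace $\widehat M_s$ first
by $p_\theta$ and then by $\widehat M_n$.
\end{enumerate}
At each change, summing $\phi$ against the other $r$ arguments gives a
rational function $\psi(x,y)$ with values in $[0,1]$. Those arguments are
among $\widehat M_s$, $\widehat M_n$, and the $p_{w_i}$. By
Lemma~\ref{lem.code}(ii) and Claim~\ref{cl.approx}, we have
$K(\psi|S_n)\le\Gamma$ if $c$ is large enough. When $p_{w_j}$ is
replaced, the other arguments are $\widehat M_s$ and the $p_{w_i}$ with
$i<j$, so that also $K(\psi|S_{t_{j-1}})\le\Gamma$. Finally, passing from
$\widehat M_n$ to $M_n$ in all places changes the value by at most
$(r+1)/N$. Therefore
\begin{align*}
 e_n\ \le\ &\sum_{j=1}^r\dist_{t_{j-1}}(p_{w_j},p_\theta)
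   +2(r+1)\,\dist_n(p_\theta,\widehat M_s)\\
  &+(r+1)\,\dist_n(p_\theta,\widehat M_n)+\frac{r+1}N .
\end{align*}
By the Cauchy--Schwarz inequality and Claim~\ref{cl.typical},
\begin{equation}\label{eq.en}
 \E\,e_n^2\le O(r^2)\Bigl(\frac\Gamma b
   +\E\,\dist_n(p_\theta,\widehat M_{n-rb})^2
   +\E\,\dist_n(p_\theta,\widehat M_n)^2\Bigr).
\end{equation}

It remains to sum the bound of Claim~\ref{cl.optimal} over $n$. For
$\tau=0$ and for $\tau=rb$, monotonicity of $\kappa$ gives
\begin{align*}
 \sum_{n=rb}^{N-b}\ell_{n-\tau}
   &=\kappa_{N-b+1-\tau}-\kappa_{rb-\tau}\ \le\ \kappa_{N-b+1},\\
 \sum_{n=rb}^{N-b}\bar\ell_n
   &=\frac1b\sum_{i=0}^{b-1}(\kappa_{N-b+1+i}-\kappa_{rb+i})
    \ \ge\ \kappa_{N-b+1}-\kappa_{(r+1)b}.
\end{align*}
By (\ref{eq.kappabound}), the first sum exceeds the second by at most
$(r+1)b\log|\cY|+O(\Lambda)$. Sum (\ref{eq.en}) over $n$, divide by $N$,
and substitute the value of $\Gamma$.
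\end{proof}

For fixed $r$ and $b$ near $(N(a+\Lambda)/\log|\cY|)^{1/2}$, the mean
discrepancy is $O(((a+\Lambda)\log|\cY|/N)^{1/4})$. This is the rate of
Corollary~\ref{cor.labels}, now uniformly in $\theta$.

In the corollary below, the loss function and the numerical values of the
labels are rational and are part of the model. Let $c'$ be a sufficiently
large constant and let $a\ge c'\Lambda$. A {\em competitor} is a
predictor $f$ on $\cX$ with $K(f|S_s)\le a-c'\Lambda$.

\begin{corollary}[Bayesian Inference by Compression]
For every $\theta\in\cH$ the following hold.

{\rm (i)} For $i\ne j$, the probability that $w_i$ and $w_j$ give a fresh
input different labels is within $2e_n$ of the probability that $w_j$ and
$\theta$ do.

{\rm (ii)} Let a loss with values in $[0,1]$ be given on $\cB\times\cY$,
where $\cB$ is a finite set of actions. At a fresh input, draw one label
from each of $w_1,\ldots,w_r$ and take the first action of least mean
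loss on these labels. The risk of this vote exceeds that of every
competitor by at most $2e_n+(\ln|\cB|/(2r))^{1/2}$.

{\rm (iii)} Let $\cY\subset[0,1]$ and let $f_w(x)$ be the mean of
$p_w(\cdot|x)$. Suppose that the variance of $p_w(\cdot|x)$ does not
depend on $w$. Let $v_n$ be the variance of $f_w(x)$ under the universal
posterior given $S_n$, averaged over $x$. Then, in the norm of $L^2(D)$,
\[ \left|\ \Bigl\|f_\theta-\frac1j\sum_{i=1}^jf_{w_i}\Bigr\|^2
   -\Bigl(1+\frac1j\Bigr)v_n\right|\le e_n\qquad(1\le j\le r). \]
Every competitor $f$ with values in $[0,1]$ has
$\|f_\theta-f\|^2\ge v_n-e_n$.
\end{corollary}

\begin{proof}
(i) The indicators of $y_i\ne y_j$ and of $y_0\ne y_j$ are tests with the
same value on $(M_n,\ldots,M_n)$.

(ii) Let $L$ be the least possible risk when labels are drawn from $M_n$.
The loss of a competitor on $y_0$ is a test whose value on
$(M_n,\ldots,M_n)$ is at least $L$. The loss on $y_0$ of the vote of
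$y_1,\ldots,y_r$ is also a test. By (\ref{eq.max}), its value on
$(M_n,\ldots,M_n)$ is at most $L+(\ln|\cB|/(2r))^{1/2}$.

(iii) Let $\sigma^2$ be the mean noise variance. The test
$(y_0-j^{-1}\sum_{i=1}^jy_i)^2$ has value $(1+1/j)(\sigma^2+v_n)$ on
$(M_n,\ldots,M_n)$. On $(p_\theta,p_{w_1},\ldots,p_{w_r})$ its value is
the displayed squared norm plus $(1+1/j)\sigma^2$. For a competitor use
the test $(y_0-f(x))^2$. Its value on $(M_n,\ldots,M_n)$ is at least
$\sigma^2+v_n$, and its other value is $\sigma^2+\|f_\theta-f\|^2$.
\end{proof}

\section{Conclusion}

In supervised learning ideal MDL acts as a posterior sampler at all but a
vanishing fraction of the sample sizes. Up to logarithmic factors in the
sample size, the properties it samples for all simple priors and all
near-minimizers are those whose averages can be estimated from the data.
Labels are always among them, and for labels the law holds for each
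individual true hypothesis. We have assumed that the truth lies in the
class and that the input distribution is known. We do not know whether
the rate $N^{-1/4}$ is optimal.

\appendix
\section{Appendix: Kolmogorov Complexity}\label{app.K}

The prefix complexity $K(x|y)$ is the length of a shortest program that
makes the reference universal prefix machine output $x$ when given $y$.
Finite sets, and rational functions on finite sets, are represented by
their complete tables. We use the following facts from \cite{LV08}. They
remain true, with the same constants, when the model is added to every
condition.

{\bf Kraft's inequality}
We have $\sum_x2^{-K(x|y)}\le1$. Hence at most $2^i$ objects satisfy
$K(x|y)\le i$. They can be enumerated from $y$ and $i$. By Jensen's
inequality, for every distribution $P$ of finite support and every $y$,
\begin{equation}\label{eq.kraft}
 \sum_xP(x)\bigl[-\log P(x)-K(x|y)\bigr]\le0 .
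\end{equation}

{\bf Coding theorem}
Let $T\ge0$ satisfy $\sum_xT(x)\le1$. Suppose that a self-delimiting
program of length $l$, given $y$, approximates $T$ from below. Then
$K(x|y)\le-\log T(x)+l+O(1)$.

{\bf Symmetry of information}
We have $K(x,y)\le K(x)+K(y|x)+O(1)$. Moreover $K(x,y)$ equals
$K(x)+K(y|x,K(x))$ up to an additive constant.

\section{Appendix: Probability Inequalities}

We write $\TV(P,Q)=\frac12\sum_z|P(z)-Q(z)|$ and
$\KL(P\|Q)=\sum_zP(z)\log(P(z)/Q(z))$. Pinsker's inequality implies
$\TV(P,Q)^2\le\KL(P\|Q)$.

Hoeffding's lemma \cite{Ho63} states that a random variable $Z$ with
values in $[0,1]$ satisfies $\ln\E e^{uZ}\le u\E Z+u^2/8$ for all real
$u$. Let $\zeta$ be the expectation of such a variable minus the mean of
$b$ independent copies of it. Then $|\zeta|>x$ has probability at most
$2e^{-2bx^2}$, and so
\begin{equation}\label{eq.square}
 \E e^{b\zeta^2}\le1+\int_0^\infty e^z\cdot2e^{-2z}\,dz=3 .
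\end{equation}
Let $\zeta_1,\ldots,\zeta_m$ be deviations of this kind, not necessarily
independent of each other. For all $u>0$ the lemma gives
$\E\max_i\zeta_i\le(\ln m)/u+u/(8b)$. Hence
\begin{equation}\label{eq.max}
 \E\max_i\zeta_i\le\Bigl(\frac{\ln m}{2b}\Bigr)^{1/2}.
\end{equation}

\end{document}
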